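\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont,enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\newcommand{\V}{\mathds{V}}
\newcommand{\R}{\mathds{R}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cE}{\mathscr{E}}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{The Shallow Width of the Maximum}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The maximum of $d$ numbers, like an ensemble of decision trees, is easy to approximate with two hidden layers. We determine how wide a network with a single hidden layer has to be when the inputs are uniform on the cube. If the width $N$ satisfies $d^k\ll N\ll d^{k+1}$, then the best network leaves a fraction $2^{-k}+o(1)$ of the variance unexplained. This holds with no constraint on the weights, for ReLU networks, for hyperbolic tangent networks, and for networks in which each neuron chooses its own activation. Reaching a fraction $\varepsilon$ takes width $d^{\Theta(\log(1/\varepsilon))}$. This is quasi-polynomial at inverse polynomial accuracy, where the known lower bound was polynomial and assumed bounded weights. We also show that tree ensembles with $K$ leaves take width $K^{\Theta(\log K)}$ in the worst case.
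\end{abstract}

\section{Introduction}

Neural networks with one hidden layer are among the oldest models of statistical learning, and it has long been known that they approximate any continuous function on a cube \citep{Cy89}. Much less is known about the number of neurons they need for a given function in high dimension. The maximum of $d$ numbers is a natural test case. It is the operation behind max-pooling, and it has a central place in the study of depth. No ReLU network with one hidden layer represents it when $d\geq 3$ \citep{MuBa17}, whereas two hidden layers always suffice \citep{Br26}.

The approximate version of the problem was taken up by \citet{SaReVa24}, for the mean squared error and uniform inputs. They show that two hidden layers with $O(d^2)$ neurons reach any accuracy. For one hidden layer, they prove that $d^{\ell}$ neurons leave an error of at least $d^{-O(\ell)}$, provided that the weights are at most exponential in $d$ and the activation grows at most polynomially. This separation is only polynomial. It leaves undecided whether a single layer of width polynomial in the dimension and in the inverse accuracy can approximate the maximum, and it says nothing about larger weights. In a related direction, \citet{MaDiFl22} study the approximation of the maximum by combinations of maxima over smaller sets of coordinates.

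Stronger separations between one and two hidden layers are available for other targets. Those of \citet{ElSh16} and \citet{VeJeOzBr22} allow arbitrary weights but use heavy-tailed inputs. Those of \citet{Da17} and \citet{SaReVa25} use bounded inputs but restrict the weights \citep[see][for larger depths]{Sa26}. There are also lower bounds for the worst function of a smoothness class \citep{Ma99} and for a randomly drawn hidden layer \citep{GhMeMiMo21,HsSaSeVl21}. None of these results gives the width required by the maximum. The situation is similar for decision trees, which are networks with two hidden layers of linear size \citep{Se90,BiScWe19}. The obstruction to a single layer studied by \citet{Ku26} concerns the norm of the weights rather than the number of neurons.

Our aim is to settle the question for the maximum. We prove that, as $d\to\infty$, the best network of width $d^{\kappa}$, with $\kappa>0$ not an integer, has mean squared error
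\[
\big(2^{-\lfloor \kappa\rfloor}+o(1)\big)\,d^{-2}.
\]
Each halving of the error therefore multiplies the width by $d$. Our bounds are nonasymptotic, and they show for example that an error of $d^{-3}$ requires $d^{(1-o(1))\log_2 d}$ neurons, whatever the weights and the activations. The maximum thus also provides a superpolynomial separation with bounded inputs and unrestricted weights, as asked for by \citet{SaReVa25}.

The article is organized as follows. In Section 2, we write the maximum as a mixture of boxes, which gives both a small network with two hidden layers and an exact analysis of variance. In Section 3, we state the results for the maximum and for tree ensembles, and derive them from three propositions. The main one says that a single hidden layer has to pay separately for each interaction between rare threshold events. The proofs of the propositions are postponed to Section 4.

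\section{Boxes, maxima, and networks}

Throughout, $d\geq 2$ and $\bX=(X_1,\hdots,X_d)$ is uniformly distributed on $[0,1]^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2([0,1]^d)$ or of $L^2([0,1])$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. A subscript indicates a dependence on other quantities.

A \emph{shallow network of width $N$} is a function of the form
\[
g(\bx)=c_0+\sum_{\ell=1}^N\sigma_{\ell}(\theta_{\ell}^{\top}\bx),\qquad c_0\in\R,\quad \theta_\ell\in\R^d,
\]
where the $\sigma_\ell$ are Borel functions such that each term is square integrable. This is the projection pursuit model of \citet{FrSt81}, and we call it the \emph{free} model. It contains the ReLU networks, for which $\sigma_\ell(u)=c_\ell\max(u+b_\ell,0)$, and the tanh networks, for which $\sigma_\ell(u)=c_\ell\tanh(u+b_\ell)$. No bound is placed on any parameter. For each model $\star\in\{\mathrm{free},\mathrm{ReLU},\tanh\}$, we let
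\[
\cE_d^{\star}(N)=\inf_{g}\frac{\E\big|g(\bX)-\max_i X_i\big|^2}{\V[\max_i X_i]},
\]
where the infimum is over the networks of width $N$ in that model. This is the smallest possible fraction of unexplained variance. The denominator is equivalent to $d^{-2}$. We denote by $N_d^\star(\varepsilon)$ the smallest $N$ such that $\cE_d^\star(N)\leq\varepsilon$.

The three models are invariant under the change of variables $x_i\mapsto 1-x_i$ and under affine maps of the output. We may therefore replace the maximum by
\[
f(\bx)=(d+1)\min_{1\leq i\leq d}x_i,
\]
and we do so in all proofs.

\subsection{From boxes to two hidden layers}

A \emph{box} is the indicator of a product of subintervals of $[0,1]$. A coordinate is \emph{constrained} if its interval is not $[0,1]$. A \emph{tree ensemble with $K$ leaves} is a sum of binary regression trees with axis-parallel splits, with leaf values in $[-1,1]$ and at most $K$ leaves in total. It is a linear combination of at most $K$ boxes, each with at most $K$ constrained coordinates.

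We recall how such a function is computed with two hidden layers \citep{Se90,BiScWe19}. The first layer has one threshold neuron for each split. The second layer has one threshold neuron for each box, which compares the number of violated constraints with $1/2$. The output adds up the boxes with their values, so $2K$ neurons are enough. If each threshold is replaced by a steep tanh neuron, or by a steep ramp made of two ReLU neurons, the network converges to the ensemble boundedly and almost everywhere, hence in $L^2$.

The maximum fits in this framework. Indeed,
\begin{equation}\label{mixture}
f=(d+1)\int_0^1 B_a\,\mathrm{d}a,\qquad\mbox{where }B_a(\bx)=\prod_{i=1}^d\one_{x_i>a}.
\end{equation}
The sum $h\sum_{\ell=1}^n B_{\ell h/(d+1)}$ is within $h$ of $\min(f,nh)$, and $\mathds P[f(\bX)>u]\leq e^{-u/2}$. Taking $h=\sqrt\varepsilon/4$, we see that two hidden layers with $O(d\,\varepsilon^{-1/2}\log(2/\varepsilon))$ neurons leave at most a fraction $\varepsilon$ of the variance unexplained. For fixed $\varepsilon$, this is linear in $d$.

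We will also use a truncated version of (\ref{mixture}). For $T\geq1$, let $a_T=\min(1,T/d)$ and $f^T=(d+1)\int_0^{a_T}B_a\,\mathrm{d}a$. Since $\|B_a\|\leq e^{-ad/2}$,
\begin{equation}\label{trunc}
\|f-f^T\|\leq 3e^{-T/2}\qquad\mbox{and}\qquad (d+1)a_T\leq 2T.
\end{equation}

\subsection{The interactions of the maximum}

Every $h\in L^2([0,1]^d)$ has an orthogonal decomposition $h=\sum_{j=0}^d h_j$ \citep{Ho48,EfSt81}. The component $h_j$ of \emph{order} $j$ is the projection of $h$ on the closed span of the products of $j$ centered functions of $j$ distinct coordinates. We write $h_{\leq k}$, $h_{\geq k}$, and $h_{>k}$ for the corresponding partial sums. Thus $h_{\leq k}$ is the best approximation of $h$ by a sum of functions of $k$ variables.

For $\psi\in L^2([0,1])$ and $S\subseteq\{1,\hdots,d\}$, we let
\[
\psi^S(\bx)=\prod_{i\in S}\psi(x_i)\qquad\mbox{and}\qquad e_j(\psi)=\sum_{|S|=j}\psi^S .
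\]
Products of centered functions over different sets $S$ are orthogonal. Let $\psi_a=\one_{[0,a]}-a$ be the centered split at $a$. Since $\one_{x>a}=1-a-\psi_a(x)$, we have
\begin{equation}\label{boxj}
(B_a)_j=(-1)^j(1-a)^{d-j}e_j(\psi_a).
\end{equation}

\begin{lem}\label{anova}
One has $\V[f]=d/(d+2)\geq 1/2$ and, for all $k\geq0$,
\begin{equation}\label{tail}
2^{-k}\Big(1-\frac{(k+1)^2}{d}\Big)\leq\frac{\|f_{>k}\|^2}{\V[f]}\leq 2^{-k}.
\end{equation}
In addition, for all $T\geq1$ and $0\leq j\leq d$,
\begin{equation}\label{mass}
(d+1)\int_0^{a_T}\|(B_a)_j\|\,\mathrm{d}a\leq 2\sqrt T\,2^{-j/2}.
\end{equation}
\end{lem}

\begin{proof}
For $a\leq b$ we have $\langle\psi_a,\psi_b\rangle=a(1-b)$, so that
\[
\big\langle (B_a)_j,(B_b)_j\big\rangle=\binom dj a^j(1-a)^{d-j}(1-b)^d .
\]
Integrating in $b$ and then in $a$, we obtain
\[
\|f_j\|^2=2(d+1)\binom dj\int_0^1a^j(1-a)^{2d+1-j}\,\mathrm{d}a=\prod_{i=0}^{j-1}\frac{d-i}{2d+1-i}.
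\]
Hence $(d-j)\|f_j\|^2-(d-j-1)\|f_{j+1}\|^2=(d+2)\|f_{j+1}\|^2$. Summing over $k\leq j<d$ gives $\|f_{>k}\|^2=\frac{d-k}{d+2}\|f_k\|^2$. The case $k=0$ is the variance, and for $k\leq d$,
\[
\frac{\|f_{>k}\|^2}{\V[f]}=\prod_{i=1}^k\frac{d-i}{2d+2-i}=2^{-k}\prod_{i=1}^k\Big(1-\frac{i+2}{2d+2-i}\Big).
\]
The last product lies between $1-k(k+2)/d$ and $1$. This proves (\ref{tail}), the case $k>d$ being trivial. Finally,
\[
\int_0^1\|(B_a)_j\|^2\,\mathrm{d}a=\frac1{2d+1}\prod_{i=0}^{j-1}\frac{d-i}{2d-i}\leq\frac{2^{-j}}{2d+1},
\]
and (\ref{mass}) follows from the Cauchy-Schwarz inequality.
\end{proof}

\section{Width and accuracy}

\subsection{The maximum}

By Lemma \ref{anova}, the interactions of order larger than $k$ carry about a fraction $2^{-k}$ of the variance. Our main theorem shows that a shallow network of width between $d^k$ and $d^{k+1}$ misses precisely this fraction.

\begin{theo}[{\bf Shallow approximation of the maximum}]\label{main}
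There are absolute constants $c,C>0$ such that the following holds for all integers $d\geq2$ and $k\geq0$, and all $\delta\in(0,1]$.
\begin{enumerate}[$(i)$]
\item If $1\leq N\leq\big(c\,\delta^7d/(k+1)^5\big)^{k+1}$, then $\cE_d^{\mathrm{free}}(N)\geq(1-\delta)2^{-k}$.
\item If $N\geq C\delta^{-C}(Cd)^k$, then $\cE_d^{\tanh}(N)\leq(1+\delta)2^{-k}$.
\item If $N\geq\min\big(C_{k,\delta}\,d^k,\,d^{C(k+1)}\big)$, where $C_{k,\delta}$ depends only on $k$ and $\delta$, then $\cE_d^{\mathrm{ReLU}}(N)\leq(1+\delta)2^{-k}$.
\end{enumerate}
\end{theo}

\begin{cor}\label{cor}
Let $\star\in\{\mathrm{free},\mathrm{ReLU},\tanh\}$.
\begin{enumerate}[$(a)$]
\item Fix $k\geq0$. If $N/d^k\to\infty$ and $N/d^{k+1}\to0$ as $d\to\infty$, then
\[
\cE_d^\star(N)\to2^{-k}.
\]
\item For all $d$ large enough and all $2^{-d^{1/6}}\leq\varepsilon\leq1/4$,
\[
d^{\,c\log(1/\varepsilon)}\leq N_d^\star(\varepsilon)\leq d^{\,C\log(1/\varepsilon)}.
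\]
\item If $\varepsilon\to0$ and $\log(1/\varepsilon)=d^{o(1)}$ as $d\to\infty$, then
\[
N_d^\star(\varepsilon)\geq d^{(1+o(1))\log_2(1/\varepsilon)},
\]
with equality for the free and tanh models.
\end{enumerate}
\end{cor}

\begin{proof}
The free model contains the other two. Statement $(a)$ follows by letting $d\to\infty$ and then $\delta\to0$. For the lower bounds in $(b)$ and $(c)$, apply $(i)$ with $\delta=1/2$ and $k=\lceil\log_2(1/\varepsilon)\rceil-2$, so that $2^{-k-1}>\varepsilon$. For the upper bounds, apply $(ii)$ and $(iii)$ with $\delta=1$ and $k=\lceil\log_2(1/\varepsilon)\rceil+1$.
\end{proof}

A staircase of the same shape as in $(a)$ was found by \citet{GhMeMiMo21} for random features, with the polynomial degree in place of the order of interaction. In their setting the hidden layer is drawn at random, and optimizing it can remove the staircase altogether. Here the staircase persists although the directions, the weights, and the activations are all optimized.

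\begin{rem}
Two finer points are not resolved by Theorem \ref{main}. It does not give the limiting error when $N/d^k$ converges to a positive constant. Also, for ReLU networks with $\varepsilon$ tending to zero, it determines $\log N_d^{\mathrm{ReLU}}(\varepsilon)$ only up to an absolute factor.
\end{rem}

\subsection{Tree ensembles}

We have seen that an ensemble with $K$ leaves is a network with two hidden layers and $2K$ neurons. The next result gives the cost of removing one of these layers. The lower bound holds even if one only asks for a fixed improvement over the constant predictor.

\begin{theo}[{\bf Shallow approximation of tree ensembles}]\label{forest}
\leavevmode
\begin{enumerate}[$(i)$]
\item Let $F$ be a tree ensemble with $K\geq2$ leaves, in any dimension, and let $\gamma\in(0,1]$. Then there is a shallow ReLU network $g$ of width at most $(2K/\gamma)^{C\log K}$ such that $\|F-g\|\leq\gamma$. The same is true for tanh networks.
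\item For all $K$ large enough, there is a centered tree ensemble $F$ with $K$ leaves, in dimension at most $K$ and with values in $\{-1,1\}$, such that every shallow network $g$ of width at most $K^{(\log_2K)/20}$ satisfies $\|F-g\|^2\geq1-o(1)$. The term $o(1)$ depends only on $K$.
\end{enumerate}
\end{theo}

\subsection{Proof of Theorem \ref{main}}

\paragraph{The lower bound.} The main step is the following proposition. It shows that a network correlated with a sum of interactions between rare splits needs a number of neurons proportional to the number of these interactions.

\begin{pro}\label{key}
Let $k\geq1$, $T\geq1$, $\eta\in(0,1]$, and $0<a\leq T/d$. Let $\cS$ be a family of subsets of $\{1,\hdots,d\}$ of cardinality $k$, and let $\Psi=\sum_{S\in\cS}\psi_a^S$. Assume that
\[
1\leq N\leq|\cS|\Big(\frac{\eta^4}{120^2\,kT}\Big)^k .
\]
Then every shallow network $g$ of width $N$ satisfies
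\[
|\langle g,\Psi\rangle|\leq\eta\,\|g_{\geq k}\|\,\|\Psi\|.
\]
\end{pro}

The right-hand side involves a norm of the whole network, and not the norms of its neurons. This is why large weights that cancel each other cause no difficulty.

To prove $(i)$, let $A=c\,\delta^7d/(k+1)^5$ with $c=48000^{-2}\,13^{-5}$, and assume that $1\leq N\leq A^{k+1}$. Set
\[
T=\lceil12(k+1)/\delta\rceil\qquad\mbox{and}\qquad\eta^2=\frac{\delta}{400\,T}.
\]
Since $T\leq13(k+1)/\delta$, we have $\delta^2d/(48000^2T^5)\geq A\geq1$. In particular, $T\leq d$ and $(k+1)^2/d\leq\delta/2$. For $k<j\leq T$, the inequality $\binom dj\geq(d/j)^j$ gives
\[
\binom dj\Big(\frac{\eta^4}{120^2jT}\Big)^j\geq\Big(\frac{\delta^2d}{48000^2\,T^5}\Big)^j\geq A^j\geq N.
\]
Proposition \ref{key} therefore applies to $e_j(\psi_a)$ for all these $j$ and all $0<a\leq T/d$. Let $g$ be a shallow network of width $N$. By (\ref{boxj}) and (\ref{mass}),
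\[
\sum_{j=k+1}^T\big|\langle g,(f^T)_j\rangle\big|\leq2\eta\sqrt T\,\|g_{>k}\|\sum_{j>k}2^{-j/2}\leq\frac{\sqrt\delta}4\,2^{-k/2}\|g_{>k}\|.
\]
The remainder
\[
R=f_{>k}-\sum_{j=k+1}^T(f^T)_j=f_{>T}+\sum_{j=k+1}^T(f-f^T)_j
\]
has no component of order at most $k$. By (\ref{trunc}) and (\ref{tail}), $\|R\|\leq4\cdot2^{-T/2}$. Since $T-k\geq12/\delta$ and $2^{-12/\delta}\leq\delta/4096$, this is at most $\sqrt\delta\,2^{-k/2}/4$. Consequently,
\[
|\langle g_{>k},f_{>k}\rangle|\leq\frac{\sqrt\delta}2\,2^{-k/2}\|g_{>k}\|,
\]
and
\begin{align*}
\|f-g\|^2&\geq\|f_{>k}-g_{>k}\|^2\\
&\geq\|f_{>k}\|^2-\sqrt\delta\,2^{-k/2}\|g_{>k}\|+\|g_{>k}\|^2\\
&\geq\|f_{>k}\|^2-\frac\delta4\,2^{-k}.
\end{align*}
Dividing by $\V[f]\geq1/2$ and using (\ref{tail}), we obtain $(i)$.

\paragraph{The upper bounds.} We use two constructions. The first relies on the fact that each interaction of $f$ is concentrated near a corner of the cube of its variables, where it can be approximated by decreasing exponentials. The second applies to any mixture of boxes.

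\begin{pro}\label{corner}
Let $k\geq0$ and $T\geq1$. There exist a shallow tanh network of width at most $e^{CT}(2d)^k$ and a shallow ReLU network of width at most $C_{k,T}\,d^k$, each of which satisfies
\[
\|f-g\|^2\leq\|f_{>k}\|^2+25\,e^{-T}.
\]
\end{pro}

\begin{pro}\label{fourier}
Let $h=\int B\,\mu(\mathrm{d}B)$, where $\mu$ is a signed measure of total variation at most $W$ on the boxes with at most $D\geq2$ constrained coordinates. For every $\gamma\in(0,W]$, there is a shallow ReLU network $g$ of width at most $(2W/\gamma)^{C\log D}$ such that $\|h-g\|\leq\gamma$. The same is true for tanh networks.
\end{pro}

Take $T=k+\log(50/\delta)$ in Proposition \ref{corner}. By Lemma \ref{anova}, the fraction of unexplained variance is at most $2^{-k}+50e^{-T}\leq(1+\delta)2^{-k}$. This proves $(ii)$, and it proves $(iii)$ when $N\geq C_{k,\delta}d^k$.

Next, take $T=k+\log50$ and apply Proposition \ref{fourier} to $f^T$, with $D=d$, $W=2T$, and $\gamma=e^{-T/2}$. The resulting network has width at most $d^{C(k+1)}$. By (\ref{trunc}), it satisfies $\|f-g\|^2/\V[f]\leq32e^{-T}\leq2^{-k}$. This completes the proof of $(iii)$.

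\subsection{Proof of Theorem \ref{forest}}

Statement $(i)$ is Proposition \ref{fourier} with $W=D=K$.

For $(ii)$, let $k=\lfloor(\log_2K)/3\rfloor$, $m=2^k$, and $d=km$. Split the coordinates into $k$ blocks $I_1,\hdots,I_k$ of size $m$. Choose $a$ such that $(1-a)^m=1/2$, and note that $a\leq1/m=k/d$. Let
\[
B^{(\ell)}(\bx)=\prod_{i\in I_\ell}\one_{x_i>a}\qquad\mbox{and}\qquad F=\prod_{\ell=1}^k\big(2B^{(\ell)}-1\big).
\]
The function $F$ is centered and takes its values in $\{-1,1\}$. Writing each factor as $B^{(\ell)}+B^{(\ell)}-1$ and expanding, we express $F$ as a sum of $3^k$ boxes with signs $\pm1$. Each of them is a tree with at most $d+1$ leaves. For $k$ large enough, the total number of leaves is at most $3^k(k2^k+1)\leq8^k\leq K$.

Since $2B^{(\ell)}=\prod_{i\in I_\ell}\big(1-\psi_a(x_i)/(1-a)\big)$, we have
\[
F_j=(a-1)^{-j}\sum_{S\in\cS_j}\psi_a^S,
\]
where $\cS_j$ is the family of sets of cardinality $j$ that meet every block. Thus $F_j=0$ for $j<k$. Moreover,
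\[
\sum_j2^j\|F_j\|^2=\Big(\Big(\frac{1+a}{1-a}\Big)^m-1\Big)^k\leq\big((1-a)^{-2m}-1\big)^k=3^k,
\]
so that $\|F_{>2k}\|^2\leq(3/4)^k$.

For $k\leq j\leq2k$ and $k\geq3$, we have $|\cS_j|\geq m^{k-1}\binom m{j-k+1}\geq2^{k^2}$. With $T=k$ and $\eta=k^{-2}$, it follows that, for $K$ large enough,
\[
|\cS_j|\Big(\frac{\eta^4}{120^2jT}\Big)^j\geq2^{k^2}\big(28800\,k^{10}\big)^{-2k}\geq2^{k^2/2}\geq K^{(\log_2K)/20}.
\]
By Proposition \ref{key}, every network $g$ as in the statement satisfies $|\langle g,F\rangle|\leq\gamma_k\|g\|$, where $\gamma_k=(k+1)/k^2+(3/4)^{k/2}$. Hence
\[
\|F-g\|^2\geq1-2\gamma_k\|g\|+\|g\|^2\geq1-\gamma_k^2,
\]
and $\gamma_k\to0$ as $K\to\infty$.

\section{Technical proofs}

\subsection{Proof of Proposition \ref{key}}

The derivatives of a given order of a shallow network form a tensor of low rank. Versions of this fact are used in the study of ridge functions \citep{DiSh84}, in the partial derivative method of arithmetic complexity \citep{NiWi96}, and, after integration by parts, in tensor methods for learning \citep{JaSeAn15}. We combine it with the standard inequality between the trace and the rank \citep[see, e.g.,][]{Al09}.

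Integration by parts on the cube requires a window function in each coordinate, and a product of $d$ windows distorts the uniform distribution too much for a sharp bound. We therefore place windows on a random subset of the coordinates only, in the spirit of the random restrictions of Boolean analysis \citep{OD14}.

Call $\phi:[0,1]\to\R$ a \emph{window} if it is continuously differentiable, $\phi'$ is piecewise linear, $\phi$ and $\phi'$ vanish at $0$ and at $1$, and $\int_0^1\phi=1$. The functions $\phi'$, $\phi''$, and $\phi-1$ are then centered. For a centered $\psi\neq0$, we define the unit vector
\[
U(\psi)=\frac{1}{\sqrt{|\cS|}\,\|\psi\|^k}\sum_{S\in\cS}\psi^S .
\]

\begin{lem}\label{window}
Let $\phi$ be a window, let $v=\|\phi-1\|^2$, and let $\rho\in(0,1]$. Assume that $\rho v\leq1/16$ and $\beta:=(k+1)d\rho^2v\leq1/2$. Then every shallow network $g$ of width $N$ satisfies
\[
|\langle g,U(\phi'')\rangle|\leq\bigg(\sqrt{2\beta}+2\sqrt{\frac{N(4/\rho)^k}{|\cS|}}\,\bigg)\|g_{\geq k}\|.
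\]
\end{lem}

\begin{proof}
Write $\chi=\phi-1$ and $s=\|\phi''\|$. For $S,S'\subseteq J\subseteq\{1,\hdots,d\}$, let
\[
\Phi_{J,S,S'}(\bx)=\prod_{i\in J}\phi^{(\nu_i)}(x_i),\qquad\mbox{where }\nu_i=\one_{i\in S}+\one_{i\in S'}
\]
and $\phi^{(\nu)}$ is the derivative of order $\nu$. Let $\mathbf M_J$ be the symmetric matrix with entries $\langle g,\Phi_{J,S,S'}\rangle$, indexed by the sets $S,S'\in\cS$ contained in $J$.

\medskip\noindent{\bf The rank.} If $\sigma$ is infinitely differentiable, then $2k$ integrations by parts, in which all boundary terms vanish, give
\[
\big\langle\sigma(\theta^\top\cdot),\Phi_{J,S,S'}\big\rangle=\Big(\prod_{i\in S}\theta_i\Big)\Big(\prod_{i\in S'}\theta_i\Big)\big\langle\sigma^{(2k)}(\theta^\top\cdot),\Phi_{J,\emptyset,\emptyset}\big\rangle .
\]
A smooth neuron thus contributes a matrix of rank at most one. The same is true for any neuron, because smooth functions are dense in the $L^2$ space of the law of $\theta^\top\bX$ and the matrices of rank at most one form a closed set. The constant $c_0$ contributes zero. Hence $\mathbf M_J$ has at most $N$ nonzero eigenvalues, and by the Cauchy-Schwarz inequality,
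\begin{equation}\label{trace}
(\operatorname{tr}\mathbf M_J)^2\leq N\,\|\mathbf M_J\|_{\mathrm F}^2,
\end{equation}
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. From now on, $J$ is random and contains each index independently with probability $\rho$.

\medskip\noindent{\bf The trace.} By independence,
\begin{equation}\label{meantrace}
\E\operatorname{tr}\mathbf M_J=\rho^k\langle g,H\rangle,\qquad\mbox{where }H=\sum_{S\in\cS}(\phi'')^S\prod_{i\notin S}\big(1+\rho\chi(x_i)\big).
\end{equation}
Expanding the products, we see that $H$ has no component of order less than $k$, that $H_k=\sqrt{|\cS|}\,s^kU(\phi'')$, and that for $r\geq1$,
\[
H_{k+r}=\rho^r\sum_{|V|=k+r}\ \sum_{S\in\cS,\,S\subset V}(\phi'')^S\chi^{V\setminus S}.
\]
The inner sums are orthogonal for different sets $V$. Let $n_V$ be the number of terms of the inner sum. Then $n_V\leq\binom{k+r}r\leq(k+1)^r$ and $\sum_Vn_V\leq|\cS|d^r/r!$. Therefore,
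\[
\|H_{k+r}\|^2\leq\rho^{2r}s^{2k}v^r\sum_Vn_V^2\leq|\cS|s^{2k}\frac{\beta^r}{r!},
\]
and
\begin{equation}\label{high}
\|H_{>k}\|^2\leq(e^\beta-1)|\cS|s^{2k}\leq2\beta\,|\cS|s^{2k}.
\end{equation}

\medskip\noindent{\bf The Frobenius norm.} Let $t=1/(2s\sqrt\rho)$, and let $Q$ be the positive semidefinite operator of finite rank on $L^2([0,1])$ defined by
\[
\langle u,Qu\rangle=(1-\rho)\langle u,1\rangle^2+\rho\big(\langle u,\phi\rangle^2+2t\langle u,\phi'\rangle^2+t^2\langle u,\phi''\rangle^2\big).
\]
Expanding the tensor power, we have, for every $h\in L^2([0,1]^d)$,
\begin{equation}\label{tensor}
\langle h,Q^{\otimes d}h\rangle=\E\sum_{S,S'\subseteq J}t^{|S|+|S'|}\langle h,\Phi_{J,S,S'}\rangle^2,
\end{equation}
where the sum is over all pairs of subsets of $J$. Indeed, the four terms of $Q$ correspond to an index outside $J$, and to an index of $J$ that lies in none, exactly one, or both of $S$ and $S'$.

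The function $\Phi_{J,S,S'}$ integrates to zero in each coordinate of $S$. For $S\in\cS$, it is therefore orthogonal to all functions of fewer than $k$ variables, and the entries of $\mathbf M_J$ do not change if $g$ is replaced by $g_{\geq k}$. Applying (\ref{tensor}) to $h=g_{\geq k}$ and keeping only the terms with $S,S'\in\cS$, we get
\[
t^{2k}\,\E\|\mathbf M_J\|_{\mathrm F}^2\leq\|Q\|_{\mathrm{op}}^d\,\|g_{\geq k}\|^2 .
\]

To bound the operator norm, note that $\|\phi'\|^2=-\langle\chi,\phi''\rangle\leq s\sqrt v$. Hence $2\rho t\|\phi'\|^2\leq\sqrt{\rho v}\leq1/4$, and $\rho t^2s^2=1/4$. Write $u=\bar u+u_0$, with $\bar u$ constant and $u_0$ centered. Then
\begin{align*}
\langle u,Qu\rangle&=\bar u^2+2\rho\bar u\langle u_0,\chi\rangle+\rho\langle u_0,\chi\rangle^2+2\rho t\langle u_0,\phi'\rangle^2+\rho t^2\langle u_0,\phi''\rangle^2\\
&\leq(1+4\rho^2v)\,\bar u^2+\Big(\frac14+\frac1{16}+\frac14+\frac14\Big)\|u_0\|^2,
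\end{align*}
where we used $2\rho\sqrt v\,|\bar u|\,\|u_0\|\leq4\rho^2v\,\bar u^2+\|u_0\|^2/4$. Thus $\|Q\|_{\mathrm{op}}\leq1+4\rho^2v$, and $\|Q\|_{\mathrm{op}}^d\leq e^{2\beta}\leq4$. We conclude that
\begin{equation}\label{frob}
\E\|\mathbf M_J\|_{\mathrm F}^2\leq4\,(4\rho s^2)^k\|g_{\geq k}\|^2 .
\end{equation}

\medskip\noindent{\bf Conclusion.} By (\ref{trace}), (\ref{meantrace}), (\ref{frob}), and Jensen's inequality,
\[
|\langle g,H\rangle|\leq2\sqrt{N(4/\rho)^k}\,s^k\|g_{\geq k}\|.
\]
By (\ref{high}), $|\langle g,H_{>k}\rangle|\leq\sqrt{2\beta|\cS|}\,s^k\|g_{\geq k}\|$. Since $H_k=H-H_{>k}$, the lemma follows upon dividing by $\sqrt{|\cS|}\,s^k$.
\end{proof}

It remains to find a window close to $1$ whose second derivative is almost proportional to $\psi_a$. Since $|\cS|\leq d^k$ and $N\geq1$, the assumption of Proposition \ref{key} implies that $d\geq120^2kT/\eta^4$. Let $L=45k/\eta^2$ and $b=(L+1)a$. Then
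\[
b\leq\frac{46\,kT}{\eta^2d}\leq\frac1{64}.
\]
Define $\phi_0$ by $\phi_0(0)=\phi_0'(0)=0$ and
\[
\phi_0''=\one_{[0,a]}-\frac1L\one_{(a,b]}+\frac2{L+1}\big(\one_{(1-b/2,\,1]}-\one_{(1-b,\,1-b/2]}\big).
\]
The graph of $\phi_0'$ is a triangle of height $a$ over $[0,b]$ and a triangle of height $-a$ over $[1-b,1]$, and $\phi_0'$ vanishes elsewhere. Thus $\phi_0(1)=\phi_0'(1)=0$ and $0\leq\phi_0\leq ab/2$, with $\phi_0=ab/2$ on $[b,1-b]$. It follows that $\phi=\phi_0/\int_0^1\phi_0$ is a window with $0\leq\phi\leq1/(1-2b)$, so that
\[
v=\int_0^1\phi^2-1\leq\frac{2b}{1-2b}\leq4b.
\]
In particular, $v\leq1/16$ and $dv\leq184\,kT/\eta^2$.

We take $\rho=\eta^2/(100\,kT)$. Then $\beta\leq368\,\eta^2/10^4$, which gives $\sqrt{2\beta}\leq\eta/3$. By the assumption on $N$,
\[
2\sqrt{\frac{N(4/\rho)^k}{|\cS|}}\leq2\Big(\frac{\eta^2}{36}\Big)^{k/2}\leq\frac\eta3 .
\]
Lemma \ref{window} yields $|\langle g,U(\phi'')\rangle|\leq(2\eta/3)\|g_{\geq k}\|$.

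Finally, $\langle\phi_0'',\psi_a\rangle=a$, $\|\psi_a\|^2\leq a$, and
\[
\|\phi_0''\|^2=a\Big(1+\frac1L+\frac4{L+1}\Big)\leq a\Big(1+\frac5L\Big).
\]
Therefore,
\[
\langle U(\phi''),U(\psi_a)\rangle=\Big(\frac{\langle\phi_0'',\psi_a\rangle}{\|\phi_0''\|\,\|\psi_a\|}\Big)^k\geq\Big(1+\frac5L\Big)^{-k/2}\geq1-\frac{5k}{2L},
\]
and $\|U(\phi'')-U(\psi_a)\|^2\leq5k/L=\eta^2/9$. Both functions are of order $k$, so $|\langle g,U(\psi_a)\rangle|\leq\eta\|g_{\geq k}\|$. This is the desired inequality, since $U(\psi_a)=\Psi/\|\Psi\|$.

\subsection{Proof of Proposition \ref{corner}}

We may assume that $k\leq d$. Let $\lambda=d/T$ and $z(x)=e^{-\lambda x}$. For a vector $\bn$ of $d$ nonnegative integers, the monomial $\prod_iz(x_i)^{n_i}=\exp(-\lambda\bn^\top\bx)$ is a function of a single linear form. We first approximate one split by a polynomial in $z$.

\begin{lem}\label{jackson}
For all $0<a\leq a_T$ and $m\geq1$, there is a function $u_a=\sum_{n=1}^m\omega_{a,n}z^n$, with coefficients continuous in $a$, such that
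\[
\|\one_{[0,a]}-u_a\|^2\leq\frac{CT}{dm}\qquad\mbox{and}\qquad|\omega_{a,n}|\leq C_m .
\]
\end{lem}

\begin{proof}
We have $\one_{[0,a]}=z\,h_a(z)$, where $h_a(y)=y^{-1}\one_{y\geq e^{-\lambda a}}$ on $[0,1]$. Since $\lambda a\leq1$, the function $h_a$ is bounded by $e$ and has total variation at most $2e$. The $n$-th Fourier coefficient of the even function $\vartheta\mapsto h_a((1+\cos\vartheta)/2)$ is thus at most $C/n$ in absolute value. Truncating this series gives a polynomial in $y$ of degree less than $m$, with squared error at most $C/m$ for the measure $\mathrm{d}\vartheta$, and hence also for $\mathrm{d}y$.

Let $q_a$ be the projection of $h_a$ in $L^2(\mathrm{d}y)$ on the polynomials of degree less than $m$. It is continuous in $a$ and has norm at most $e$, so its coefficients are bounded by some $C_m$. With $u_a=z\,q_a(z)$, the change of variables $y=z(x)$ gives
\[
\|\one_{[0,a]}-u_a\|^2\leq\frac1\lambda\int_0^1y\,\big(h_a(y)-q_a(y)\big)^2\,\mathrm{d}y\leq\frac C{\lambda m}.\qedhere
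\]
\end{proof}

\paragraph{Tanh networks.} We use a hyperbolic cross \citep[see][]{DuTeUl18}. Let $p_0=1,p_1,p_2,\hdots$ be obtained by orthonormalizing $1,z,z^2,\hdots$ in $L^2([0,1])$. They form a basis, by the Stone-Weierstrass theorem. Let $0<a\leq a_T$ and $\alpha_n=\langle\one_{(a,1]},p_n\rangle$. We have $\alpha_0^2\leq1$ and $\alpha_1^2\leq a\leq T/d$. By Lemma \ref{jackson}, $\sum_{n>m}\alpha_n^2\leq CT/(dm)$ for all $m\geq1$. Summing over dyadic ranges, we obtain $\sum_{n\geq1}\sqrt n\,\alpha_n^2\leq CT/d$.

Let $p_\bn(\bx)=\prod_ip_{n_i}(x_i)$ and $w(\bn)=\prod_i\max(n_i,1)$. Then
\[
\sum_\bn\sqrt{w(\bn)}\,\langle B_a,p_\bn\rangle^2\leq\Big(1+\frac{CT}d\Big)^d\leq e^{CT}.
\]
By (\ref{trunc}), the projection of $f$ on the $p_\bn$ with $w(\bn)>P$ has norm at most $2Te^{CT}P^{-1/4}+3e^{-T/2}$. This is at most $4e^{-T/2}$ for $P=e^{C'T}$, with $C'$ a large absolute constant.

Let $\Lambda$ be the set of $\bn$ with $w(\bn)\leq P$ and at most $k$ nonzero entries. The order of $p_\bn$ is the number of nonzero entries of $\bn$. The projection $G$ of $f$ on the $p_\bn$, $\bn\in\Lambda$, therefore satisfies
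\[
\|f-G\|^2\leq\|f_{>k}\|^2+16\,e^{-T}.
\]
The number of $j$-tuples of positive integers with product at most $P$ is at most $P^2(\sum_nn^{-2})^j\leq2^jP^2$. Hence $|\Lambda|\leq2P^2(2d)^k\leq e^{CT}(2d)^k$.

The set $\Lambda$ is stable under decreasing an entry, so $G$ is a linear combination of the functions $\exp(-\lambda\bn^\top\bx)$, $\bn\in\Lambda$. Finally, uniformly for $y$ in a compact set,
\[
\frac{e^{2b}}2\big(1-\tanh(y/2+b)\big)=\frac{e^{2b}}{1+e^{y+2b}}\to e^{-y}\quad\mbox{as }b\to\infty .
\]
Thus $G$ is a uniform limit of tanh networks of width $|\Lambda|$, which proves the first claim.

\paragraph{ReLU networks.} Let $\tilde\psi_a=u_a-\int_0^1u_a$, where $u_a$ is given by Lemma \ref{jackson}. Then $\|\tilde\psi_a-\psi_a\|^2\leq CT/(dm)$, and both functions have squared norm at most $CT/d$. Replacing one factor at a time in each product, and using orthogonality between different sets $S$, we get
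\[
\|e_j(\tilde\psi_a)-e_j(\psi_a)\|\leq\binom dj^{1/2}\frac j{\sqrt m}\Big(\frac{CT}d\Big)^{j/2}\leq\frac{j\,(CT)^{j/2}}{\sqrt m}.
\]
Define
\[
\tilde G=(d+1)\int_0^{a_T}\sum_{j=0}^k(-1)^j(1-a)^{d-j}e_j(\tilde\psi_a)\,\mathrm{d}a.
\]
By (\ref{trunc}) and (\ref{boxj}), we can fix $m$, depending only on $k$ and $T$, such that $\|\tilde G-f_{\leq k}\|\leq4e^{-T/2}$.

The function $\tilde G$ is a linear combination of the $\exp(-\lambda\bn^\top\bx)$ for which $\bn\in\{0,\hdots,m\}^d$ has at most $k$ nonzero entries. There are at most $2(md)^k$ such vectors. If $\bn$ has $r\leq j$ nonzero entries, its coefficient in $e_j(\tilde\psi_a)$ is
\[
\binom{d-r}{j-r}\Big(-\int_0^1u_a\Big)^{j-r}\prod_{i:\,n_i\neq0}\omega_{a,n_i},
\]
and $|\int_0^1u_a|\leq mC_mT/d$. So all the coefficients of $\tilde G$ are bounded by a constant $C_{k,T}$ that does not depend on $d$.

For $\xi>0$, choose a continuous piecewise linear function $\zeta$, with finitely many knots and equal to zero for large arguments, such that $|\zeta(y)-e^{-y}|\leq\xi e^{-y/2}$ for all $y\geq0$. Let $g$ be obtained from $\tilde G$ by replacing each $\exp(-\lambda\bn^\top\bx)$ by $\zeta(\lambda\bn^\top\bx)$. Then
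\[
|g(\bx)-\tilde G(\bx)|\leq C_{k,T}\,\xi\prod_{i=1}^d\big(1+me^{-\lambda x_i/2}\big).
\]
The squared norm of the product is at most $(1+(4m+m^2)/\lambda)^d\leq e^{(4m+m^2)T}$. We can thus fix $\xi$ and $\zeta$, depending only on $k$ and $T$, such that $\|g-\tilde G\|\leq e^{-T/2}$.

The function $g$ is a shallow ReLU network of width at most $C_{k,T}d^k$. Each of its neurons depends on at most $k$ variables, so $g$ is orthogonal to $f_{>k}$. We conclude that
\[
\|f-g\|^2=\|f_{>k}\|^2+\|f_{\leq k}-g\|^2\leq\|f_{>k}\|^2+25\,e^{-T}.
\]

\subsection{Proof of Proposition \ref{fourier}}

By homogeneity, we may assume that $W=1$. Let $\Gamma=12D$ and define $\alpha$ by $\Gamma^\alpha=3/2$. Note that $\alpha\leq1/2$ and $1/\alpha\leq C\log D$. We show that the Fourier coefficients of a box are summable to the power $2-\alpha$, and then apply the usual thresholding argument \citep[see][]{De98}.

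Let $u$ be the indicator of a subinterval of $[0,1]$ of length $p$. Its Fourier coefficients satisfy $\hat u(0)=p$, $|\hat u(n)|\leq1/|n|$ for $n\neq0$, and $\sum_{n\neq0}|\hat u(n)|^2=p(1-p)$. Treating separately the nonzero frequencies with $|\hat u(n)|\geq1/\Gamma$, we get
\begin{align*}
\sum_{n}|\hat u(n)|^{2-\alpha}&\leq p^{3/2}+\frac32\,p(1-p)+\sum_{n\neq0}\min\Big(\frac1\Gamma,\frac1{|n|}\Big)^{2-\alpha}\\
&\leq1+6\,\Gamma^{\alpha-1}\leq1+\frac1D .
\end{align*}
Here we used that $p^{3/2}+\frac32p(1-p)$ is nondecreasing on $[0,1]$ and equals $1$ at $p=1$. Taking the product over the constrained coordinates, we see that each box $B$ of the mixture satisfies $\sum_{\bn\in\mathds Z^d}|\hat B(\bn)|^{2-\alpha}\leq e$. By convexity, so does $h$.

Let $\xi=(\gamma/4)^{2/\alpha}$, and keep the terms of the Fourier series of $h$ with $|\hat h(\bn)|>\xi$. The discarded part has squared norm at most $e\,\xi^\alpha\leq\gamma^2/4$. Since $\|h\|\leq1$, at most $\xi^{-2}$ terms are kept. Each kept frequency has at most $D$ nonzero entries, and these satisfy $|n_i|\leq1/\xi$, because $|\hat h(\bn)|\leq1/|n_i|$.

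The real part of a kept term is thus a $2\pi$-Lipschitz function of $\bn^\top\bx$, which ranges over an interval of length at most $D/\xi$. It is approximated uniformly within $\gamma\xi^2/2$ by $CD/(\gamma\xi^3)$ neurons. For ReLU neurons, use linear interpolation on a regular grid. For tanh neurons, place one steep step in each cell of the grid. The sum of these approximations is within $\gamma$ of $h$ in $L^2$, and its width is at most
\[
\frac{CD}{\gamma\,\xi^5}\leq\Big(\frac2\gamma\Big)^{C\log D}.
\]

\end{document}
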